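# The Price of Matching TD: Sharp Limits for Regularized Gradient Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

TD with Regularized Corrections (TDRC) aims to be as fast as temporal difference (TD) learning where TD is stable, and to stay stable elsewhere. Its guarantee, however, needs a problem-dependent bound on the regularization parameter $\beta$. We show, under i.i.d. sampling, that a restriction of this kind is unavoidable.

We study one-feature problems indexed by their TD matrix, a scalar $a$. If the bias of any algorithm decays as fast as that of TD with stepsize $\tau$ for small $a>0$, then its expected output diverges exponentially for some $a<0$. For algorithms that also have bounded first moments when $a>0$, we determine the least possible growth rate of the first moment at each $a<0$. To leading order it is the positive part of $|a|(2\tau-|a|)/2$, which is the shape of the expected TDRC update with $\beta=2\tau$. A finite-sample bound, also with a sharp constant, needs no stability assumption.

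TDRC with constant parameters is far from these limits: its worst-case growth rate is at least of order $\tau$, like that of TD. For small $\tau$, bounded updates and a known sample budget, we give a linear-time variant with TD's on-policy rate and the optimal worst-case growth rate $O(\tau^2)$, in every dimension.

## 1. Introduction

Off-policy learning with function approximation has long offered a choice between speed and safety. TD is usually fast, but it can diverge (Baird, 1995; Tsitsiklis & Van Roy, 1996). Gradient TD methods converge (Sutton et al., 2008, 2009), but they effectively square the matrix that drives learning, so slow directions become much slower.

Ghiassian et al. (2020) proposed TDRC to avoid this choice. They shrink the correction term of TDC with an $\ell_2$ penalty, and the resulting method matches TD in their experiments. When the TD matrix is not positive definite, their convergence theorem requires the penalty to lie below a threshold that depends on the problem, and they ask for tight conditions. Other variants need no such threshold, including their TDC++ and the methods of Lim and Lee (2023). It is natural to ask whether some method could drop the threshold and keep the speed of TD.

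Existing lower bounds do not settle this. Duan and Wang (2020) bound the minimax error of off-policy evaluation, and Li, Lan and Pananjady (2021) bound the complexity of on-policy evaluation. Neither relates speed on one problem to divergence on another. Lakshminarayanan and Szepesvári (2017) show that no single stepsize makes the TD-type recursion contract in mean square on all bounded positive definite problems, which is a statement about one recursion.

The closest ideas come from statistics. When no unbiased estimator exists, vanishing bias forces unbounded variance (Doss & Sethuraman, 1989; see also Liu & Brown, 1993), and Derumigny and Schmidt-Hieber (2023) give general quantitative bias–variance bounds. The reciprocal of a positive normal mean has an unbiased estimator, but it is heavy-tailed (Andrews & Armstrong, 2017). The TD fixed point is also the reciprocal of a mean, and we compute the exact exponential price of estimating it with TD's bias. Our use of complex analysis follows work on population recovery (Moitra & Saks, 2013; Polyanskiy, Suresh & Wu, 2017).

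In this paper we first find the exact trade-off between speed and divergence on a family of one-feature problems, with no restriction on memory or computation. We then show that TDRC does not attain it. We conclude with a modified correction that attains the optimal order in every dimension.

## 2. Background

As in the analysis of TDRC, the learner observes i.i.d. transitions $(\mathbf x_t,R_t,\mathbf x'_t,\rho_t)$, with features in $\mathbb R^d$ and importance sampling ratio $\rho_t$. Let

$$\hat{\mathbf A}_t=\rho_t\mathbf x_t(\mathbf x_t-\gamma\mathbf x'_t)^\top,\qquad \hat{\mathbf b}_t=\rho_tR_t\mathbf x_t,$$

with means $\mathbf A$ and $\mathbf b$. The goal is the TD fixed point $\mathbf w^*=\mathbf A^{-1}\mathbf b$. A problem is *normalized* if $\|\hat{\mathbf A}_t\|\le1$ almost surely and $\sigma^2=\mathbb E\|\hat{\mathbf b}_t-\hat{\mathbf A}_t\mathbf w^*\|^2$ is finite.

With $\delta_t=R_t+\gamma\mathbf w_t^\top\mathbf x'_t-\mathbf w_t^\top\mathbf x_t$, the TDRC updates are

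$$\begin{aligned}
\mathbf w_{t+1}&=\mathbf w_t+\alpha\rho_t\delta_t\mathbf x_t-\alpha\rho_t\gamma(\mathbf h_t^\top\mathbf x_t)\mathbf x_t',\\
\mathbf h_{t+1}&=\mathbf h_t+\eta\alpha(\rho_t\delta_t-\mathbf h_t^\top\mathbf x_t)\mathbf x_t-\eta\alpha\beta\mathbf h_t .
\end{aligned}$$

With one feature and $A<0$, the condition on $\beta$ in Theorem 3.1 of Ghiassian et al. reads $\beta<|A|$.

We use two families of problems, indexed by $a\in[-1,1]$. In both, $x_t=R_t=\rho_t=1$, $A=a$ and $w^*=1/a$.

- **The noise-free problem $D_a$** has $\gamma x'_t=1-a$. For $a>0$ it is a single on-policy state with discount $1-a$. For $a<0$ it is a version of the counterexample of Tsitsiklis and Van Roy.
- **The noisy problem $P_a$** has a fixed discount $\gamma>0$, with $x'_t=0$ with probability $(1+a)/2$ and $x'_t=2/\gamma$ otherwise. Thus $\hat A_t=\pm1$.

These problems sample a single state. Appendix A.1 shows that the lower bounds for $P_a$ also hold on a family sampled from the stationary distribution of a behavior policy with coverage.

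An *algorithm* is any sequence of estimators $w_T$, possibly randomized, where $w_T$ uses $T$ transitions and is integrable under every $P_a$.

An algorithm is *linear* if it outputs a linear function of a state that starts at a fixed value and follows $\mathbf z_{t+1}=\mathbf G_t\mathbf z_t+\mathbf g_t$. Here $\mathbf G_t$ and $\mathbf g_t$ are affine in $(\hat{\mathbf A}_t,\hat{\mathbf b}_t,\mathbf x_t\mathbf x_t^\top,\rho_t\mathbf x_t\mathbf x_t^\top)$, with coefficients depending only on $t$ and $T$. This covers TD, GTD, GTD2, TDC, TDC++ and TDRC, with any fixed schedules, momentum or averaging. By independence,

$$\text{a linear algorithm's output on }D_a\text{ equals its expected output on }P_a. \tag{1}$$

Throughout, $C$ denotes a constant that may change from line to line. It is absolute except in Appendix A.

## 3. The Cost of Behaving like TD

Write $\mathbb E_a$ for expectation under $P_a$. For $a\ne0$, define the *bias exponent* and the *growth exponent*

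$$B(a)=\limsup_{T\to\infty}\frac1T\log\Big|\mathbb E_aw_T-\frac1a\Big|,\qquad 
\Lambda(a)=\limsup_{T\to\infty}\frac1T\log\big(1+\mathbb E_a|w_T|\big).$$

TD with stepsize $\tau\le1$, started at zero, has $B(a)=\log(1-\tau a)$. Its iterates are nonnegative, so $\Lambda(a)=0$ for $a>0$. We say that an algorithm has *speed at least $\tau$* if

$$\limsup_{a\downarrow0}B(a)/a\le-\tau .$$

This requirement involves only arbitrarily small $a>0$, and it allows any subexponential prefactor.

### 3.1 Characterizing the Trade-off

Define

$$J_\tau(a)=\frac{1+\tau}2\log(1-a)+\frac{1-\tau}2\log(1+a).$$

**Theorem 3.1 (Speed forces divergence).** *Let $0<\tau\le1$, and consider any algorithm with speed at least $\tau$.*

*(i) There are negative $a$, arbitrarily close to zero, with $B(a)>0$.*

*(ii) If also $\Lambda(a)\to0$ as $a\downarrow0$, then $\Lambda(a)\ge J_\tau(a)$ for every $a\in(-1,0)$.*

*(iii) Part (ii) is exact. One linear algorithm has speed at least $\tau$, bounded $\mathbb E_a|w_T|$ for each $a\in(0,1)$, and $\Lambda(a)=\max\{J_\tau(a),0\}$ for all $a\in(-1,0)$.*

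The proof is in Appendix A. For linear algorithms, (1) turns part (i) into a deterministic statement. If such an algorithm learns the value of a single on-policy state at an exponential rate proportional to $1-\gamma$, then it diverges exponentially on a noise-free off-policy problem. Extra weight vectors and time-varying parameters do not help.

Part (ii) explains the condition on $\beta$. Near zero,

$$J_\tau(a)=-\tfrac12\,a(a+2\tau)+O(\tau|a|^3+a^4).$$

With $h$ at its equilibrium, the expected TDRC update multiplies the error on $P_a$ by $1-\alpha a(a+\beta)/(1+\beta)$, so it is unstable for $-\beta<a<0$. Every algorithm covered by part (ii) has such a window, of width at least $2\tau-O(\tau^3)$. Inside the window its growth exponent reaches at least $J_\tau(-\tau)\ge\tau^2/2$.

### 3.2 A Fixed Sample Budget

We now drop the stability assumption and fix $T$. For $K\ge1$, we ask for TD's bias guarantee,

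$$|\mathbb E_aw_T-w^*|\le Ke^{-\tau Ta}\,|w^*|\qquad\text{for all }a\in(0,1]. \tag{2}$$

We measure the cost by the *overshoot*

$$O_T=\sup_{0<|a|\le1}\frac{\mathbb E_a|w_T-w^*|}{|w^*|}.$$

**Theorem 3.2 (Optimal overshoot).**

*(i) Suppose $\tau\to0$, $\tau^2T\to\infty$ and $\log K=o(\tau^2T)$. Then all estimators satisfying (2) have*
$$\log O_T\ge\big(\tfrac16-o(1)\big)\tau^2T .$$

*(ii) For $1/T\le\tau\le1/14$, some estimator satisfies (2) with $K=CT$ and has*
$$\log O_T\le\big(\tfrac16+C\tau\big)\tau^2T+C\log T .$$

The proof is in Appendix B. The two parts match when $\tau\to0$ and $\tau^2T/\log T\to\infty$. Giving up stability for $a>0$ therefore improves the constant from $1/2$ to $1/6$, and no further.

### 3.3 Where TDRC Stands

The window of TDRC has the right shape when the feature equals one. On smaller features, however, the penalty suppresses the correction.

**Theorem 3.3 (Worst case of TDRC).** *Suppose TDRC, started at zero with constant $\alpha,\eta>0$ and $\beta\ge0$, has speed at least $\tau>0$. Then on some deterministic, normalized, one-feature problem,*
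$$\limsup_{T\to\infty}|w_T|^{1/T}\ge1+\tau/6 .$$

The proof is in Appendix C. TD with stepsize $\tau$ grows by a factor of at most $1+\tau$ per step on normalized problems. So at equal speed, no constant tuning of TDRC improves TD's worst-case growth rate by more than a constant factor.

## 4. Corrections with Optimal Growth

Ghiassian et al. derive TDRC from the expected direction $(\mathbf A+\beta\mathbf I)^\top\mathbf h$. We sample that direction directly, and estimate $\mathbf h$ as in the original GTD algorithm (Sutton et al., 2008):

$$\begin{aligned}
\mathbf w_{t+1}&=\mathbf w_t+\alpha\rho_t(\mathbf x_t-\gamma\mathbf x'_t)(\mathbf x_t^\top\mathbf h_t)+\alpha\beta\mathbf h_t,\\
\mathbf h_{t+1}&=\mathbf h_t+\alpha\rho_t\delta_t\mathbf x_t-\alpha\kappa\mathbf h_t .
\end{aligned}\tag{3}$$

Each step takes $O(d)$ time and memory.

Given $\tau$ and $T$, put $\alpha_0=4096\tau$. We run (3) in phases $j=0,1,\dots$, for as long as $\kappa_j\le1$, with

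$$\alpha_j=2^j\alpha_0,\qquad \beta_j=25\alpha_j,\qquad \kappa_j=200\cdot64^j\alpha_0 .$$

Phase $j$ lasts $n_j=\lfloor T/2^{j+1}\rfloor$ steps. It starts from the current $\mathbf w$ and from $\mathbf h=\mathbf 0$. The output $\mathbf w_T$ is the last iterate. Phase zero supplies TD's speed in the slowest directions, and phase $j$ handles singular values near $\kappa_j$.

**Theorem 4.1 (Attaining the optimal order).** *Let $\tau>0$ be small enough that $\kappa_0\le1$. On every normalized problem with nonsingular $\mathbf A$, in any dimension, the following hold.*

*(i) $\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\le Ce^{C\tau^2T}\big(\|\mathbf w_0-\mathbf w^*\|^2+\sigma^2\big)$.*

*(ii) Suppose the problem is on-policy, meaning that $\rho_t=1$ and that $\mathbf x_t,\mathbf x_t'$ have the same law. Suppose also that $\|\mathbf x_t\|\le1$ and $\mu=\lambda_{\min}\big(\frac{\mathbf A+\mathbf A^\top}2\big)>0$. Then*
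$$\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\le Ce^{-2\tau\mu T}\|\mathbf w_0-\mathbf w^*\|^2+C\sigma^2/\mu .$$

*(iii) If $\tau=\tau_T$ satisfies $\tau_T=O(T^{-1/2})$ and $\tau_TT\to\infty$, then $\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\to0$.*

The proof is in Appendix D. Applying part (ii) to $D_a$ and using (1) gives (2) with $K=C$. On $P_a$ we have $\sigma\le|w^*|$, so part (i) with $w_0=0$ gives $O_T\le Ce^{C\tau^2T}$. This matches the order in Theorem 3.2. Since (2) remains true when $\tau$ is decreased, we also obtain a threshold.

**Corollary 4.2.** *For a sequence $\tau_T\in(0,1]$, the guarantee (2) can be met for all large $T$ with bounded $K$ and bounded overshoot if and only if $\tau_T=O(T^{-1/2})$.*

TD with varying stepsizes $\alpha_t\in(0,1]$ satisfies (2) with $\tau T=\sum_{t<T}\alpha_t$. In this sense, a uniformly stable method can imitate a total TD stepsize of order $\sqrt T$, and no more.

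## 5. Conclusions and Discussion

The upper bound on $\beta$ in the analysis of TDRC reflects a limit on all algorithms. Matching the bias of TD with constant stepsize $\tau$ forces exponential growth at a rate of order $\tau^2$. TDRC pays at least order $\tau$, and a scheduled correction closes the gap.

These results have limits. For nonlinear algorithms, the lower bounds concern bias and mean absolute error. They do not prevent a method such as least-squares TD from converging in probability. The algorithm of Section 4 needs $T$ in advance, its constants are large, and its noise term is not optimized. We do not claim that it meets the stability assumption of Theorem 3.1(ii), and we have not tested it empirically. A natural next step is to find a version with practical constants that also handles Markovian sampling.

## A. Proof of Theorem 3.1

### A.1 Reformulating the Bias

A transition from $P_a$ can be generated by drawing a sign $X_t$ with mean $a$ and then sampling from $P_{X_t}$. Hence

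$$\mathbb E_aw_T=\sum_{X\in\{\pm1\}^T}\mathbb E[w_T\mid X]\prod_t\frac{1+aX_t}2, \tag{4}$$

where the conditional expectations do not depend on $a$. The relative bias $p_T(a)=1-a\,\mathbb E_aw_T$ is therefore a real polynomial of degree at most $T+1$, with $p_T(0)=1$.

The lower bounds use only this mixture structure and $w^*=1/a$. They therefore also hold for the following family, which has stationary sampling and coverage.

Let $\gamma=8/9$ and $c=\sqrt{9/8}$. States $0,+,-$ have features $c,4c,-4c$. States $\pm$ have one action, which leads to $0$. In state $0$, action *stay* leads to $0$. Action *go* earns the only nonzero reward, $c$, and leads to $+$ with probability $(7-a)/8$ and to $-$ otherwise. The target policy always goes, and the behavior policy goes with probability $1/8$.

State $0$ then has stationary probability $8/9$, and the law of a transition is affine in $a$. Moreover $b=1$ and

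$$A=\big(1-\gamma(3-a)\big)+\tfrac18\big(16-\gamma(3-a)\big)=a .$$

### A.2 A Lemma on Exponents

**Lemma A.1.** *Let $f_T$ be holomorphic near the disc $|z|\le r_0$, with $f_T(0)=1$. Suppose $v_T=T^{-1}\log|f_T|$ is bounded above on the disc, uniformly in $T$. Put $v=\limsup_T v_T$.*

*(a) The average of $v$ over each circle $|z|=r<r_0$ is nonnegative.*

*(b) Let $\Omega$ be the sector $\vartheta<\arg z<\vartheta+\pi/k$ of the disc, with $k\in\{1,2\}$. Let $u$ be bounded and harmonic on $\Omega$, and continuous on its closure except possibly at the corners. If $v+u\le0$ on the two open bounding radii, then*
$$v(z)+u(z)\le C\,\mathrm{Im}\big((e^{-i\vartheta}z)^k\big)\qquad\text{for }z\in\Omega,\ |z|\le r_0/2 .$$

**Proof.** Each $v_T$ is subharmonic. Part (a) follows from the sub-mean inequality and the reverse Fatou lemma.

For (b), bound $v_T+u$ by its boundary integral against harmonic measure, and use reverse Fatou again. This bounds $v+u$ by a constant times the harmonic measure of the arc. The map $z\mapsto(e^{-i\vartheta}z/r_0)^k$ sends $\Omega$ to the upper half of the unit disc. There the arc has harmonic measure $\frac2\pi\arctan\frac{2\,\mathrm{Im}\,z}{1-|z|^2}$. ∎

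### A.3 Main Proof

**Part (i).** Suppose the claim fails. Then for some $r_0>0$ we have $B\le0$ on $[-r_0,0)$ and $B(a)\le-\tau a/2$ on $(0,r_0]$. Take $f_T=p_T$, so that $v=B$ at nonzero real points.

We first check the uniform bound. The closed sets

$$\{a\in[0,r_0]:|p_T(a)|\le e^{kT}\text{ for all }T\},\qquad k\in\mathbb N,$$

cover $[0,r_0]$. By Baire's theorem, one of them contains an interval. By Bernstein's growth inequality, a polynomial of degree $n$ bounded by $M$ on a fixed interval is bounded by $MC^n$ on a fixed disc. So Lemma A.1 applies.

For $z=x+iy$ with $y>0$, let

$$u(z)=\frac1\pi\int_0^{r_0}\frac{\tau s}2\,\frac{y}{|z-s|^2}\,ds .$$

This Poisson integral has boundary values $\tau s/2$ on $(0,r_0)$ and zero on the negative axis. Since $|z-s|\le2s$ for $s\ge|z|$, we have $u(z)\ge\frac{\tau y}{8\pi}\log\frac{r_0}{|z|}$. Lemma A.1(b) and conjugation symmetry give

$$v(z)\le|y|\Big(C-\frac\tau{8\pi}\log\frac{r_0}{|z|}\Big)\qquad(y\ne0,\ |z|\le r_0/2).$$

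This is negative almost everywhere on a small circle, which contradicts Lemma A.1(a).

**Part (ii).** Let $S=\sum_tX_t$ and

$$\psi_T(x)=\frac1T\log\mathbb E_0\big[(1+|w_T|)e^{xS}\big],\qquad\psi=\limsup_T\psi_T .$$

Each $\psi_T$ is nonnegative, convex and 1-Lipschitz. The likelihood ratio of the signs at $a=\tanh x$ against $a=0$ is $e^{xS}/\cosh^Tx$. Hence

$$\psi(x)=\Lambda(\tanh x)+\log\cosh x\qquad(x\neq0). \tag{5}$$

The hypothesis now shows that $\psi$ is finite, convex and 1-Lipschitz, with $\psi(0)=0$.

Take

$$f_T(z)=\cosh^T\!z\;p_T(\tanh z)=\mathbb E_0\big[(1-w_T\tanh z)e^{zS}\big].$$

Since $|\tanh z|\le1$ for $|y|\le\pi/4$, we have $v_T(x+iy)\le\psi_T(x)$ there. So Lemma A.1 applies, and $v\le0$ on the imaginary axis.

Suppose that $\psi(x_0)=\nu|x_0|$ for some $x_0<0$ and $\nu<\tau$. By convexity, $v(x)\le\nu|x|$ on $[x_0,0]$. Fix $\tau'\in(\nu,\tau)$. By the speed assumption, we can choose $r_0<\min\{|x_0|,\pi/4\}$ so that

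$$v(x)=B(\tanh x)+\log\cosh x\le-\tau'x\qquad(0<x\le r_0).$$

Apply Lemma A.1(b) with $u=\tau'x$ in the two right quadrants, and with $u=\nu x$ in the two left quadrants. Near zero this gives

$$v(z)\le-\tau'\max\{x,0\}+\nu\max\{-x,0\}+C|z|^2 .$$

The average over $|z|=r$ is at most $(\nu-\tau')r/\pi+Cr^2$. For small $r$ this is negative, which contradicts Lemma A.1(a).

Thus $\psi(x)\ge-\tau x$ for all $x<0$. By (5),

$$\Lambda(a)\ge-\tau\,\mathrm{artanh}\,a+\tfrac12\log(1-a^2)=J_\tau(a).$$

**Part (iii).** Run TD from zero with stepsizes $\lambda_t\in\{\pm1\}$, chosen so that exactly $\lceil(1+\tau)t/2\rceil$ of the first $t$ are positive. Negative stepsizes were used for saddle-point problems by Shugart and Altschuler (2025).

The update is $w_{t+1}=(1-\lambda_t\hat A_t)w_t+\lambda_t$. For $a>0$, the AM–GM inequality gives

$$0\le p_T(a)=\prod_{t<T}(1-\lambda_ta)\le(1-\tau a)^T,$$

so the speed is at least $\tau$. The factors $1-\lambda_t\hat A_t$ are independent and nonnegative. Hence, for $|a|<1$,

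$$\mathbb E_a|w_T|\le\sum_{t<T}\ \prod_{t<i<T}(1-\lambda_ia)\le C\sum_{k<T}e^{kJ_\tau(a)} .$$

This is bounded when $a>0$, because then $J_\tau(a)<0$. It also gives $\Lambda\le\max\{J_\tau,0\}$, and part (ii) gives equality. ∎

## B. Proof of Theorem 3.2

### B.1 The Lower Bound

Put $n=T+1$, $s=\tau T/n$ and $L=s^2n$. Let $W=\max_{|a|\le1}\mathbb E_a|w_T|$ and $M=1+sW$. Consider the entire function $F(\varphi)=p_T(\sin\varphi)$.

For $\varphi=x+iy$ we have $|1\pm\sin\varphi|=\cosh y\pm\sin x$. So the polynomial (4), evaluated at $\sin\varphi$, has modulus at most $\cosh^T\!y\;\mathbb E_{a'}|w_T|$, where $a'=\sin x/\cosh y$. Since $|\sin\varphi|\le|\varphi|\cosh y$,

$$|F(\varphi)|\le(1+W|\varphi|)\,e^{ny^2/2}. \tag{6}$$

On the strip $0\le\mathrm{Re}\,\zeta\le1$, substitute $\varphi=-s\zeta^2/2$ and define

$$g(\zeta)=\frac{F(\varphi)\,e^{sn(\varphi-\varphi^3/6)}\,e^{L\zeta^3/3}}{(1+\zeta)^2}
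=\frac{F(\varphi)}{(1+\zeta)^2}\exp\Big[L\Big(-\frac{\zeta^2}2+\frac{\zeta^3}3+\frac{s^2\zeta^6}{48}\Big)\Big].$$

On the strip, $1+W|\varphi|\le M|1+\zeta|^2$. The $\zeta^6$ term and (6) show that $g$ is bounded there.

Define $\varepsilon$ by $\log M=L(\frac16-11s^2-\varepsilon)$. We will bound $\varepsilon$ from above, so assume $\varepsilon>0$. Since $M\ge1$, also $\varepsilon<1$.

*Right edge.* For $\zeta=1+iq$, we have $ny^2/2=Lq^2/2$, and

$$\frac{q^2}2+\mathrm{Re}\Big(-\frac{\zeta^2}2+\frac{\zeta^3}3\Big)=-\frac16,\qquad \mathrm{Re}\,\zeta^6\le1+15q^4-q^6\le501 .$$

Hence $|g|\le Me^{-L(1/6-11s^2)}=e^{-\varepsilon L}$.

*Left edge.* Here $\varphi\ge0$ and $|e^{L\zeta^3/3}|=1$. If $\varphi\le\pi$, then (2) and $\sin\varphi\ge\varphi-\varphi^3/6$ give $|g|\le K$. If $\varphi>\pi$, then $\varphi-\varphi^3/6<-2$. So $|g|\le Me^{-2sn}\le1$, because $M\le e^L\le e^{sn}$.

The three-lines theorem now gives $|g(\zeta)|\le Ke^{-\varepsilon L\,\mathrm{Re}\,\zeta}$.

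As $\zeta$ runs over the right half of the circle of radius $r\le1$, the point $\varphi$ runs uniformly over a full circle about zero. The entire function $F(\varphi)e^{sn(\varphi-\varphi^3/6)}$ equals one at zero. The sub-mean inequality for its log-modulus yields

$$0\le\log(4K)-\frac2\pi\varepsilon Lr+\frac{Lr^3}3 .$$

Taking $r=\sqrt\varepsilon$ gives $\varepsilon^{3/2}L\le4\log(4K)$. Therefore

$$\log M\ge L\Big(\frac16-11s^2-\Big(\frac{4\log(4K)}L\Big)^{2/3}\Big). \tag{7}$$

It remains to compare $M$ with $O_T$. For $a\ne0$ we have $\mathbb E_a|w_T|\le(1+O_T)/|a|$. The function

$$x\mapsto\cosh^T\!x\;\mathbb E_{\tanh x}|w_T|=\mathbb E_0[|w_T|e^{xS}]$$

is convex, so on $|x|\le T^{-1/2}$ it is largest at an endpoint. Together these facts give

$$W\le\frac{e^{1/2}(1+O_T)}{\tanh T^{-1/2}}\le3\sqrt T\,(1+O_T).$$

Thus $M\le1+3\tau\sqrt T(1+O_T)$. Since $L\sim\tau^2T\to\infty$, inequality (7) proves part (i). ∎

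### B.2 An Estimator that Attains It

Let $m=\lceil2\tau T\rceil$, and now put $n=T-2m-1$ and $s=\tau T/n$. Then $n\ge(1-7\tau)T$ and $1/T\le s\le1/7$.

Let $w^\lambda$ be the output of TD after $n$ steps from zero with a *complex* stepsize $\lambda$. It is a polynomial in $\lambda$, and $1-a\,\mathbb E_aw^\lambda=(1-\lambda a)^n$. Define

$$\bar w=\frac1Z\int w^\lambda k(\lambda)\,d\lambda,\qquad k(\lambda)=\exp\frac{n(s-\lambda)^3}{6s},\qquad Z=\int k(\lambda)\,d\lambda .$$

The integrals run along a line $\lambda=s(1-p)+iu$, $u\in\mathbb R$, with $p>0$. On this line

$$|k(\lambda)|=\exp\big(ns^2p^3/6-npu^2/2\big).$$

By Cauchy's theorem the integrals do not depend on $p$, and by conjugation symmetry $\bar w$ is real. The contour integral for the Airy function gives $|Z|=2\pi\,\mathrm{Ai}(0)(2s/n)^{1/3}$. Hence $1/|Z|\le CT$.

*Size.* Take $p=1$. Since $\hat A_t=\pm1$, we have $|w^{iu}|\le n|u|(1+u^2)^{n/2}$. Since $(1+u^2)e^{-u^2}\le1$,

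$$|\bar w|\le CT^2e^{ns^2/6}\int|u|\big((1+u^2)e^{-u^2}\big)^{1/2}du\le CT^2e^{ns^2/6}.$$

*Bias.* For $a\in(0,1]$, take $p=a^2+1/n\le2$. Then $p^3\le4p$ and

$$|1-\lambda a|^2\le\exp(-2sa+2sp+s^2p+u^2a^2).$$

It follows that $|(1-\lambda a)^nk(\lambda)|\le\exp(-nsa+2nsp-u^2/2)$, and so

$$|1-a\,\mathbb E_a\bar w|\le CT\,e^{-\tau Ta+2\tau Ta^2}.$$

We cancel the $a^2$ term using the remaining $2m+1$ observed signs $\hat A_t$. For $0\le j\le m$, let $Y_j$ equal $4^j/\binom{2j}j$ if the first $2j$ of these signs sum to zero, and zero otherwise. Then $0\le Y_j\le2j+1$ and $\mathbb E_aY_j=(1-a^2)^j$. With $X$ the last sign, output

$$w_T=X\sum_{j<m}Y_j+Y_m\bar w .$$

By independence,

$$1-a\,\mathbb E_aw_T=(1-a^2)^m(1-a\,\mathbb E_a\bar w),$$

which gives (2) with $K=CT$. Finally, $|w_T|\le CT^3e^{ns^2/6}$ and $ns^2\le\tau^2T/(1-7\tau)$. ∎

## C. Proof of Theorem 3.3

Consider a deterministic one-feature problem with $\rho=1$ and $x^2=c$. TDRC multiplies $(h,w-w^*)$ by $\mathbf I+\alpha\mathbf G$, where

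$$\mathbf G=\begin{bmatrix}-\eta(c+\beta)&-\eta A\\ A-c&-A\end{bmatrix}.$$

The characteristic polynomial of $\mathbf G$ is

$$f(\lambda)=\lambda(\lambda+A)+\eta\big[(c+\beta)\lambda+A(A+\beta)\big].$$

Suppose that the eigenvalues are distinct and both off-diagonal entries are nonzero. Then $G_{22}$ is not an eigenvalue, so both spectral projectors have a nonzero $(2,2)$ entry. Since $h_0=0$ and $w_0\ne w^*$, both eigenvalues appear in $w_T-w^*$.

This applies to $D_a$ for small $a>0$, where one eigenvalue is $-a\beta/(1+\beta)+O(a^2)$. By (1), speed at least $\tau$ implies

$$\tau\le\frac{\alpha\beta}{1+\beta}\le\alpha\min\{\beta,1\}.$$

Now take $c=\min\{\beta,1\}/2$, $x=\sqrt c$, $\gamma x'=2\sqrt c$ and $R=1$. This problem is normalized and has $A=-c$. Both off-diagonal entries are nonzero, and

$$f(c/3)=-\frac{2c^2}9+\frac{\eta c(4c-2\beta)}3<0 .$$

So the eigenvalues are distinct and one exceeds $c/3$. Finally, $1+\alpha c/3\ge1+\tau/6$. ∎

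## D. Proof of Theorem 4.1

### D.1 Reformulating the Update

Let $\Delta=\mathbf w-\mathbf w^*$ and $\mathbf e_t=\hat{\mathbf b}_t-\hat{\mathbf A}_t\mathbf w^*$. Then (3) reads

$$\Delta^+=\Delta+\alpha(\hat{\mathbf A}_t^\top+\beta\mathbf I)\mathbf h,\qquad \mathbf h^+=\mathbf h+\alpha(\mathbf e_t-\hat{\mathbf A}_t\Delta-\kappa\mathbf h).$$

**Lemma D.1 (One phase).** *Let $200\alpha\le\kappa\le1$, $\beta=25\alpha$ and $g=\alpha/\kappa$. Start from $\mathbf h_0=\mathbf 0$ and write $E_n=\mathbb E\|\Delta_n\|^2$.*

*(a) On every normalized problem,*
$$E_n+\sigma^2\le\exp\big(Cg^{1/4}(1+\alpha^2n)\big)(E_0+\sigma^2).$$

*(b) Under the assumptions of Theorem 4.1(ii),*
$$(1-625g^2)E_n\le\exp\Big(-\frac{\alpha^2\mu n}{2(\mu+\kappa)}\Big)E_0+6\sigma^2\min\Big\{\alpha^2n,\frac{2(\mu+\kappa)}\mu\Big\}.$$

*(c) If all singular values of $\mathbf A$ are at least $\kappa$, then $E_n\le2e^{-\alpha\kappa n/16}E_0+192g\sigma^2$.*

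For $\|\mathbf R\|\le1$ and $0\le\theta\le1/8$, let

$$V=\|\Delta\|^2+\|\mathbf h\|^2+2\theta\Delta^\top\mathbf R\mathbf h .$$

Then $(1-\theta^2)\|\Delta\|^2\le V\le(1+\theta)(\|\Delta\|^2+\|\mathbf h\|^2)$. Expanding one step, conditionally on the past, gives

$$\begin{aligned}
\mathbb EV^+-V\le{}&2\alpha\big[-\kappa\|\mathbf h\|^2+\Delta^\top(\beta\mathbf I-\theta\kappa\mathbf R)\mathbf h+\theta\mathbf h^\top(\mathbf A+\beta\mathbf I)\mathbf R\mathbf h-\theta\Delta^\top\mathbf R\mathbf A\Delta\big]\\
&+\alpha^2\big[14\|\mathbf h\|^2+6\,\mathbb E\|\hat{\mathbf A}_t\Delta\|^2+6\sigma^2\big].
\end{aligned}\tag{8}$$

### D.2 Contraction: Parts (b) and (c)

**Part (b).** Take $\theta=\beta/\kappa=25g$ and $\mathbf R=\kappa(\kappa\mathbf I+\mathbf A)^{-1}$. Then $\mathbf R\mathbf A=\mathbf A\mathbf R=\kappa(\mathbf I-\mathbf R)$.

Let $\mathbf v=\mathbf R\Delta$, so that $\Delta=\mathbf v+\mathbf A\mathbf v/\kappa$. From $\Delta^\top\mathbf v\ge(1+\mu/\kappa)\|\mathbf v\|^2$ we get $\|\mathbf R\|\le\kappa/(\kappa+\mu)$. Hence $Q=\Delta^\top(\mathbf I-\mathbf R)\Delta$ satisfies

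$$Q=\frac{\mathbf v^\top\mathbf A\mathbf v}\kappa+\|(\mathbf I-\mathbf R)\Delta\|^2,\qquad Q\ge\frac\mu{\mu+\kappa}\|\Delta\|^2 .$$

The identity implies $\|\mathbf I-\mathbf R\|\le1$. Applied to $\mathbf A^\top$, it also gives $Q\ge\|(\mathbf I-\mathbf R)^\top\Delta\|^2$.

On-policy sampling with $\|\mathbf x_t\|\le1$ gives

$$\mathbb E\|\hat{\mathbf A}_t\mathbf v\|^2\le\mathbb E\big((\mathbf x_t-\gamma\mathbf x'_t)^\top\mathbf v\big)^2\le2\mathbf v^\top\mathbf A\mathbf v .$$

Therefore $\mathbb E\|\hat{\mathbf A}_t\Delta\|^2\le4\mathbf v^\top\mathbf A\mathbf v+2\|(\mathbf I-\mathbf R)\Delta\|^2\le4Q$.

The first bracket in (8) is at most

$$-\kappa\|\mathbf h\|^2+\beta\sqrt Q\,\|\mathbf h\|+2\beta\|\mathbf h\|^2-\beta Q\le-\big(\kappa-\tfrac52\beta\big)\|\mathbf h\|^2-\tfrac12\beta Q .$$

With $\beta=25\alpha$ and $\kappa\ge200\alpha$, we obtain

$$\mathbb EV^+-V\le-\alpha^2(Q+\|\mathbf h\|^2)+6\alpha^2\sigma^2\le-\frac{\alpha^2\mu}{2(\mu+\kappa)}V+6\alpha^2\sigma^2 .$$

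Iterating from $V_0=\|\Delta_0\|^2$ proves (b).

**Part (c).** Take $\theta=1/8$ and $\mathbf R=\kappa\mathbf A^{-1}$. Since $\beta\le\kappa/8$, the first bracket in (8) is at most

$$-\tfrac34\kappa\|\mathbf h\|^2+\tfrac14\kappa\|\Delta\|\|\mathbf h\|-\tfrac18\kappa\|\Delta\|^2\le-\tfrac12\kappa\|\mathbf h\|^2-\tfrac1{16}\kappa\|\Delta\|^2 .$$

Using $\|\hat{\mathbf A}_t\|\le1$ and $\alpha\le\kappa/200$, we get $\mathbb EV^+\le(1-\alpha\kappa/16)V+6\alpha^2\sigma^2$. Iterating proves (c). ∎

### D.3 Growth: Part (a)

With $\theta=0$, inequality (8) gives

$$\mathbb EV^++\sigma^2\le(1+39\alpha^2)(V+\sigma^2). \tag{9}$$

We must improve this rate by a factor $g^{1/4}$. Put $\omega=\alpha\kappa$ and $\mathbf z=(\Delta,\mathbf h)$. Then

$$\mathbf z_{t+1}=\mathbf M\mathbf z_t+\alpha\begin{bmatrix}\beta\mathbf h_t+\zeta_t\\ \xi_t\end{bmatrix},\qquad 
\mathbf M=\begin{bmatrix}\mathbf I&\alpha\mathbf A^\top\\-\alpha\mathbf A&(1-\omega)\mathbf I\end{bmatrix}.$$

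Here $\zeta_t=(\hat{\mathbf A}_t-\mathbf A)^\top\mathbf h_t$ and $\xi_t=\mathbf e_t-(\hat{\mathbf A}_t-\mathbf A)\Delta_t$ are martingale differences.

**Claim.** *We have $\|\mathbf M^n\|\le1+2\alpha$. Every block of $\mathbf M^n$ except the upper left one has norm at most $\phi_n=C(1+\omega n)^{-1/2}$.*

The singular value decomposition of $\mathbf A$ reduces the claim to the matrices

$$\begin{bmatrix}1&p\\-p&1-\omega\end{bmatrix},\qquad 0\le p\le\alpha,$$

where $p^2\le\omega/200$ and $\omega\le1/200$. Under such a matrix, the form $u^2+v^2+2puv$ changes by

$$-p^2u^2-2p^3uv+(3p^2-2p^2\omega+\omega^2-2\omega)v^2\le(p^4+3p^2+\omega^2-2\omega)v^2\le0 .$$

So $\|\mathbf M^n\|^2\le(1+\alpha)/(1-\alpha)$, which gives the first assertion.

The eigenvalues are $\lambda_\pm=1-\omega/2\pm\sqrt{\omega^2/4-p^2}$. Let $U_n=\sum_{i<n}\lambda_+^i\lambda_-^{n-1-i}$. The off-diagonal entries of the $n$th power are $\pm pU_n$, and the lower right entry is $\lambda_-^n+(\lambda_+-1)U_n$.

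We have $|\lambda_-|^2\le1-\omega/2$ and $|\lambda_+-1|\le p$, so it suffices to bound $p|U_n|$. When the eigenvalues are real, $\lambda_+\le1-p^2/\omega$. There are three cases.

- If $p\ge\omega$, then $|\lambda_+-\lambda_-|\ge p$, so $p|U_n|\le2(1-\omega/2)^{n/2}$.
- If $\omega/4\le p\le\omega$, then $|\lambda_\pm|\le1-\omega/16$, so $p|U_n|\le\omega n(1-\omega/16)^{n-1}$.
- If $p\le\omega/4$, then $\lambda_+-\lambda_-\ge\omega/2$, so $p|U_n|\le2(p/\omega)e^{-(p/\omega)^2\omega n}$.

Each bound is at most $C(1+\omega n)^{-1/2}$. This proves the claim.

Now consider a block of at most $N=\lceil\alpha^{-2}\rceil$ steps, started from any square-integrable state. Write $\|\cdot\|_2$ for the root mean square norm, and put $Z^2=\|\mathbf z_0\|_2^2+\sigma^2$. By (9), $\|\mathbf z_t\|_2\le CZ$ throughout the block. Also $\|\xi_t\|_2\le CZ$ and $\|\zeta_t\|_2\le\|\mathbf h_t\|_2$.

Summation and the Cauchy–Schwarz inequality give

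$$\alpha^2\sum_{t<N}\phi_t^2\le C\alpha^2\big(1+\sqrt{N/\omega}\big)\le C\sqrt g,\qquad\alpha^2\sum_{t<N}\phi_t\le Cg^{1/4}.$$

Unroll the recursion. We use the triangle inequality for the $\beta$ terms, and orthogonality for each of the two martingale sums. The lower block row yields

$$\|\mathbf h_n\|_2\le CZ(\phi_n+g^{1/4}),\qquad\text{and hence}\qquad\alpha^2\sum_{t<N}\|\mathbf h_t\|_2^2\le C\sqrt g\,Z^2 .$$

For the whole state, $\xi_t$ enters only through the right block column. So for $n\le N$,

$$\|\mathbf z_n\|_2\le(1+2\alpha)\|\mathbf z_0\|_2+C\alpha^2\sum_{t<N}\|\mathbf h_t\|_2+C\Big(\alpha^2\sum_{t<N}\|\mathbf h_t\|_2^2\Big)^{1/2}+CZ\Big(\alpha^2\sum_{t<N}\phi_t^2\Big)^{1/2}.$$

Since $\alpha\le g$, the right side is at most $\|\mathbf z_0\|_2+Cg^{1/4}Z$. Each block therefore multiplies $\mathbb E\|\mathbf z\|^2+\sigma^2$ by at most $(1+Cg^{1/4})^2$. A phase of length $n$ has at most $1+\alpha^2n$ blocks, which proves (a). ∎

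### D.4 Main Proof

The schedule has $g_j=32^{-j}/200$ and

$$2048\tau T-1\le\alpha_jn_j\le2048\tau T .$$

It follows that, for every $k\ge0$,

$$\sum_{j\ge k}g_j^{1/4}(1+\alpha_j^2n_j)\le C\,2^{-k/4}(1+\tau^2T). \tag{10}$$

**Part (i)** follows from Lemma D.1(a) and (10) with $k=0$.

**Part (ii).** The product of all the factors $(1-625g_j^2)^{-1}$ is bounded.

Suppose first that $\mu<\kappa_0$, and apply Lemma D.1(b) in every phase. The exponent in phase zero is at least $\alpha_0n_0\mu/800\ge2\tau\mu T-1$. The noise terms total at most $C\sigma^2\sum_j\kappa_j/\mu\le C\sigma^2/\mu$.

Otherwise, since $\mu\le1$, some phase $k$ has $\kappa_k\le\mu<64\kappa_k$. Apply (b) in the earlier phases. Because $\sum_{j<k}\alpha_j^2n_j\le C\tau\mu T$, the mean squared error entering phase $k$ is at most

$$C\big(\|\Delta_0\|^2+\tau\mu T\sigma^2\big).$$

All singular values of $\mathbf A$ are at least $\mu$, so (c) applies in phase $k$. Its exponent is $\alpha_k\kappa_kn_k/16\ge2\tau\mu T-1$. The error after this phase is therefore at most $Ce^{-2\tau\mu T}\|\Delta_0\|^2+C\sigma^2$.

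The later phases have $\kappa_j>\mu$. By (b), together they multiply the error by at most $C$ and add at most $C\sigma^2/\mu$.

**Part (iii).** Let $s>0$ be the smallest singular value of $\mathbf A$. For large $T$, some phase $k=k_T$ has $\kappa_k\le s<64\kappa_k$, and $k_T\to\infty$.

The error entering this phase is bounded, by (a) and (10). By (c), the error leaving it is $O(e^{-2\tau sT}+g_k)$, which tends to zero. By (a) and (10), the remaining phases multiply $\mathbb E\|\Delta\|^2+\sigma^2$ by at most $1+o(1)$. Hence $\mathbb E\|\mathbf w_T-\mathbf w^*\|^2\to0$. ∎
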